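\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Pd}{\mathcal{P}_d}
\newcommand{\norm}[1]{\left\|#1\right\|_\infty}

\title{{\sc Data Interpolation without Derivatives}\\
A Short Proof for Polynomial Fitting to Noisy and Byzantine Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given values of a bivariate polynomial of degree $d$ at random points, measured with noise $\delta$, we want every polynomial that fits them to be uniformly close to the unknown one. This is the main theorem of Daltrophe, Dolev and Lotker. We give a self-contained proof of about a page, made of one algebraic identity and one union bound. It yields error $3\delta$ from $O(d^2\log d)$ Chebyshev-distributed points, which is within the sample size originally claimed, or from $O(d^4)$ uniform points. For uniform points the size originally claimed is too small, and the order $d^4$ is optimal.
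\end{abstract}

\section{Introduction}

Suppose that sensors scattered over a square measure an unknown polynomial. Every reading is noisy, and some readings are Byzantine, that is, arbitrary. A linear program can search for a polynomial that agrees with the readings up to the noise. The difficulty is to show that this polynomial is also accurate where there is no sensor. Theorem~3.1 of Daltrophe, Dolev and Lotker~\cite{DDL12} is a statement of this kind, and our purpose is to prove it as simply as possible.

\subsection*{Basic Definitions.}

\begin{itemize}
\item For $d\ge1$, let $\Pd$ be the space of real polynomials in $x,y$ of degree at most $d$ in each variable. It contains all polynomials of total degree at most $d$.
\item We write $\norm{g}$ for the maximum of $|g|$ on $[-1,1]^2$, and call $p$ an \emph{$\eta$-approximation} of $f$ if $\norm{p-f}\le\eta$.
\item The \emph{Chebyshev distribution} is the law of $(\cos s,\cos t)$, where $s,t$ are independent and uniform in $[0,\pi]$.
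\end{itemize}

\subsection*{Fitting from a Random Sample.}

\begin{definition}[Noisy and Byzantine Sample]
\label{d:sample}
Let $f\in\Pd$, $\delta\ge0$ and $0<\rho\le1$. A sample consists of triples $(x_i,y_i,z_i)$, $1\le i\le N$, whose locations $(x_i,y_i)$ are drawn independently from a distribution $\mu$ on $[-1,1]^2$. A set $H$ of at least $\rho N$ \emph{honest} indices, independent of the locations, satisfies
\[
|z_i-f(x_i,y_i)|\le\delta\qquad(i\in H).
\]
Subject to this, an adversary who sees the locations and $H$ chooses all the $z_i$.
\end{definition}

The theorem of~\cite{DDL12} concerns a polynomial $f$ of total degree $d$ with $\norm f\le1$. It asserts that, given $O(\frac{d^2}{\delta}\log\frac d\delta)$ random points, with probability at least $\frac12$ every feasible solution of the fitting program is a $c\delta$-approximation of $f$, for a constant $c$. The statement specifies neither the distribution of the points nor how the corrupted ones are selected, and both matter.

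We prove the assertion, with that sample size and $c=3$, for the Chebyshev distribution. The surrounding text of~\cite{DDL12} suggests uniform points, and \emph{for uniform points the printed sample size is false}: the argument there applies a one-dimensional estimate for gaps to points in the plane. In that case we prove the theorem with the optimal size $O(d^4)$. The journal version~\cite{DDL18}, as reported in~\cite{ABBGK}, uses $O(\frac{d^4}{\delta}\log\frac d\delta)$ points and $c=3$, so our bound is within the revised one. The assertion also fails if the corrupted points may be selected after the locations are seen, which explains the independence in Definition~\ref{d:sample}. The Appendix proves both negative statements.

The problem goes back to Arora and Khot~\cite{AK}, who treated one variable without outliers. Guruswami and Zuckerman~\cite{GZ} allowed a small rate of outliers. The proof in~\cite{DDL12} follows~\cite{AK}. It bounds the Chebyshev coefficients of the solution, then its derivatives, then its norm by means of an auxiliary grid, and then its derivatives again. It quotes a multivariate Bernstein--Markov inequality for the derivative bounds.

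The closest work is that of Kane, Karmalkar and Price~\cite{KKP} in one variable, and of Arora, Bhattacharyya, Boban, Guruswami and Kelman~\cite{ABBGK} in several. For a fixed number $k$ of variables, the latter use $O(d^k\log d)$ Chebyshev points or $O(d^{2k}\log d)$ uniform points. We take from these papers the Chebyshev partition and the counting of occupied cells. Their key estimate for the variation on a cell (\cite[Lemma~2.1]{KKP}, \cite[Theorem~1.8]{ABBGK}) rests on two quoted results: Nevai's form of Bernstein's inequality for the interior intervals, and Markov's inequality for the end intervals. Passing to angles and comparing a polynomial with its own maximum are classical in the study of norming meshes~\cite{EZ,PV}, which also relies on inequalities of Bernstein type. Random meshes are studied in~\cite{XN}.

Here the variation on every cell is read off from one identity for a difference of two values. It is a two-point version of the kernel formula for a derivative in Queff\'elec and Zarouf~\cite[Section~4]{QZ}. Factorizations of divided differences are also familiar in operator theory~\cite{AP}. The resulting estimate is Bernstein's inequality up to a factor of $2$, and we do not claim it as new. What we contribute is the following.

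\begin{itemize}
\item A complete proof of the fitting theorem that uses only orthogonality, the Cauchy--Schwarz inequality and a union bound. It needs no derivative, no quoted polynomial inequality, no separate estimate of the variation near the boundary, and no prior bound on $f$ or on the solution.
\item The same proof in $k$ variables. For uniform points it removes the factor $\log d$ from the bound of~\cite{ABBGK}, as~\cite{KKP} did for $k=1$.
\end{itemize}

\section{Random Sample with Adversarial Noise}

The fitting program asks for the coefficients of a polynomial $p\in\Pd$ such that
\begin{equation}
\label{eq:lp}
z_i-\delta\le p(x_i,y_i)\le z_i+\delta,\qquad i=1,\dots,N.
\end{equation}
The program of~\cite{DDL12} also bounds the Chebyshev coefficients of $p$ by $\sqrt2$, and requires $|p|\le1$ on $I\times I$, where $I$ consists of $d^5$ equally spaced points of $[-1,1]$. These constraints only shrink the feasible set, so we omit them. That program is printed with $f(x_i,y_i)$ in place of $z_i$, which is the special case in which every index is honest.

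\begin{theorem}
\label{t:main}
Take a sample as in Definition~\ref{d:sample}, and put $m=40d$. Suppose that either
\begin{enumerate}
\item[(a)] $\mu$ is the Chebyshev distribution and $\rho N\ge m^2\ln(2m^2)$, or
\item[(b)] $\mu$ is uniform on $[-1,1]^2$ and $\rho N\ge3m^4$.
\end{enumerate}
Then, with probability at least $\frac12$, every feasible solution $p$ of~\eqref{eq:lp} is a $3\delta$-approximation of $f$.
\end{theorem}

\begin{proof}
Let $J_a=[\cos\frac{a\pi}{m},\cos\frac{(a-1)\pi}{m}]$ for $1\le a\le m$, and call the rectangles $J_a\times J_b$ \emph{cells}. We show that a polynomial varies little on a cell, and that the honest points meet every cell.

\begin{claim}
\label{c:variation}
For $g\in\Pd$, $y\in[-1,1]$ and real $s,t$,
\[
|g(\cos s,y)-g(\cos t,y)|\le2d\,|s-t|\,\norm g ,
\]
and likewise in the second variable.
\end{claim}

For $u=e^{\mathrm i\theta}$, substituting $\cos\theta=(u+u^{-1})/2$ gives
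\[
G(u):=g(\cos\theta,y)=\alpha_0+\sum_{j=1}^d\alpha_j(u^j+u^{-j}),\qquad\alpha_j\in\mathbb R.
\]
Put $v=e^{\mathrm is}$, $w=e^{\mathrm it}$ and $D(u)=1+u+\dots+u^{d-1}$. The polynomial $(v-w)\,u\,D(uv)D(uw)$ in $u$ has no constant term, and for $1\le j\le d$ its coefficient of $u^j$ is
\[
(v-w)(v^{j-1}+v^{j-2}w+\dots+w^{j-1})=v^j-w^j .
\]
Multiply it by $G$ and take the mean over $|u|=1$, denoted by $\int$. The powers above $d$ contribute nothing, so
\begin{equation}
\label{eq:identity}
(v-w)\int G(u)\,u\,D(uv)D(uw)=\sum_{j=1}^d\alpha_j(v^j-w^j).
\end{equation}
Twice the real part of the right side is $G(v)-G(w)$. On the left side, $|v-w|\le|s-t|$ and $|G|\le\norm g$, while $\int|D(uv)D(uw)|\le\int|D|^2=d$ by Cauchy--Schwarz. This proves the claim.

\begin{claim}
\label{c:cells}
With probability at least $\frac12$, every cell contains an honest location.
\end{claim}

Condition on $H$. A cell $C$ has no honest location with probability $(1-\mu(C))^{|H|}\le e^{-\rho N\mu(C)}$, and we sum this bound over the cells. In case~(a), each of the $m^2$ cells has measure $m^{-2}$, so the sum is at most $\frac12$. In case~(b), the bound $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$ gives
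\begin{equation}
\label{eq:length}
\tfrac12|J_a|=\sin\frac{(2a-1)\pi}{2m}\,\sin\frac{\pi}{2m}\ge\frac a{m^2}\qquad(1\le a\le m/2).
\end{equation}
By the symmetry of the four quadrants and the inequality $ab\ge a+b-1$, the sum is at most
\[
4\sum_{a,b\ge1}e^{-3ab}\le\frac{4e^{-3}}{(1-e^{-3})^2}<\frac12 .
\]
This proves the claim.

\medskip
Now suppose that every cell contains an honest location. Let $p$ be feasible and put $g=p-f$. Choose a cell containing a point where $|g|=\norm g$. At an honest location in that cell, $|g|\le2\delta$. The two points differ by at most $\pi/m$ in each angle. Applying Claim~\ref{c:variation} once in each variable, we get
\[
\norm g\le2\delta+\frac{4\pi d}{m}\norm g\le2\delta+\frac13\norm g .
\]
Hence $\norm g\le3\delta$.
\end{proof}

\noindent{\it Remarks:}
\begin{itemize}
\item For constant $\rho$ and $0<\delta\le\frac12$, the size in~(a) is $O(\frac{d^2}{\delta}\log\frac d\delta)$. So is the size in~(b) if in addition $\delta\le d^{-2}$.

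\item One may replace $\delta$ in~\eqref{eq:lp} by a variable $\eta$ to be minimized. The last step then gives $\norm{p-f}\le\frac32(\delta+\eta)$ for every feasible pair $(p,\eta)$. If all indices are honest, the minimum is at most $\delta$.

\item The locations may be drawn uniformly from the grid $I\times I$. For $d\ge12$, the spacing $h$ of $I$ is at most $2/m^2\le|J_a|$, so $J_a$ contains at least $|J_a|/(2h)\ge|I||J_a|/8$ points of $I$. Each cell thus keeps at least $\frac1{16}$ of its uniform measure, and~(b) holds with $48m^4$ in place of $3m^4$. For $2\le d\le11$, a bounded number of honest points exhausts the grid with probability at least $\frac12$, and equivalence of norms on $\Pd$ gives an absolute constant in place of $3$. In both ranges the constraint $|p|\le1$ on the grid bounds $\norm p$ by an absolute constant, so the assertion of~\cite{DDL12} needs no sample when $\delta>\frac12$.
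\end{itemize}

The definitions and the program extend in the obvious way to $k$ variables.

\begin{corollary}[Multivariate Fitting]
\label{cor:k}
Let $0<\epsilon<1$ and $0<\beta\le\frac12$, and let $m\ge2\pi kd/\epsilon$ be an even integer. Put
\[
L=m^k\ln(m^k/\beta)\quad\text{(Chebyshev points)},\qquad
L=m^{2k}\bigl(k+\ln(1/\beta)\bigr)\quad\text{(uniform points)}.
\]
If $\rho N\ge L$, then with probability at least $1-\beta$ every feasible solution is a $\frac{2\delta}{1-\epsilon}$-approximation of $f$.
\end{corollary}

\begin{proof}
The cells are now products of $k$ intervals $J_a$. By Claim~\ref{c:variation}, $g$ varies by at most $\epsilon\norm g$ on each of them. As before, it follows that
\begin{equation}
\label{eq:norming}
|g|\le\eta\text{ at some point of every cell}\quad\Longrightarrow\quad\norm g\le\frac{\eta}{1-\epsilon}.
\end{equation}
It remains to check that
\begin{equation}
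\label{eq:sum}
\sum_Ce^{-L\mu(C)}\le\beta .
\end{equation}
For Chebyshev points this holds because $\mu(C)=m^{-k}$. For uniform points, put $\lambda=k+\ln(1/\beta)$. By~\eqref{eq:length} and $a_1\cdots a_k\ge1+\sum_l(a_l-1)$, the sum is at most $2^ke^{-\lambda}(1-e^{-\lambda})^{-k}$. This is at most $\beta$, since $e^{-\lambda}=\beta e^{-k}$ and $e(1-e^{-\lambda})\ge e-\frac12>2$.
\end{proof}

\subsection*{Byzantine Elimination.}

Theorem~\ref{t:main}, like the original, is about feasible solutions, and corrupted values can make the program infeasible. For completeness we show that the same estimates justify the median iteration of~\cite{KKP,ABBGK}, which recovers $f$ when $\rho>\frac12$. In Corollary~\ref{cor:k} take $k=2$, $\epsilon=\frac1{10}$ and $m=126d$, and fix a point $\xi_C$ in each cell $C$.

\begin{algorithm}[ht]
\caption{Recover $f$ from corrupted data, following~\cite{KKP,ABBGK}}
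\label{a:median}
\begin{algorithmic}
\STATE $p\leftarrow0$
\FOR{$\lceil\log_4(7/\delta)\rceil$ rounds}
\STATE for each cell $C$, let $r_C$ be the median of $z_i-p(x_i,y_i)$ over the locations in $C$
\STATE find $q\in\Pd$ minimizing $\max_C|q(\xi_C)-r_C|$, by linear programming
\STATE $p\leftarrow p+q$
\ENDFOR
\RETURN $p$
\end{algorithmic}
\end{algorithm}

\begin{corollary}
Let $\norm f\le1$, $0<\delta\le1$ and $\rho>\frac12$, and put $\gamma=1-2\sqrt{\rho(1-\rho)}$. If $\gamma N\ge L$, then with probability at least $1-\beta$, Algorithm~\ref{a:median} returns a $3\delta$-approximation of $f$.
\end{corollary}

\begin{proof}
Condition on $H$. Let $X$ be the number of other locations in a cell $C$ minus the number of honest ones. For $\rho<1$ and $\tau=\sqrt{\rho/(1-\rho)}$, independence gives
\[
\Pr[X\ge0]\le\mathbb E\,\tau^X\le\exp\Bigl(-N\mu(C)\bigl[\rho(1-\tau^{-1})-(1-\rho)(\tau-1)\bigr]\Bigr)=e^{-\gamma N\mu(C)}.
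\]
For $\rho=1$ the final bound is the one for an empty cell. By~\eqref{eq:sum}, with probability at least $1-\beta$ every cell has a strict honest majority. Assume that this is so.

Let $g=f-p$ at the start of a round. Every honest residual in $C$ is within $\delta+\epsilon\norm g$ of $g(\xi_C)$, and hence so is the median $r_C$. Since $g$ competes in the minimization, $|g-q|\le2(\delta+\epsilon\norm g)$ at every $\xi_C$. By~\eqref{eq:norming}, the new error satisfies
\[
\norm{g-q}\le\tfrac{20}9\delta+\tfrac29\norm g .
\]
After $n$ rounds the error is therefore at most $\frac{20}7\delta+4^{-n}$, which is at most $3\delta$ once $4^n\ge7/\delta$.
\end{proof}

\section{Conclusions}

The fitting theorem follows from two facts. By identity~\eqref{eq:identity}, a polynomial varies on each cell by at most a third of its maximum. By a union bound, the honest points meet every cell. Applying the first fact to the error $p-f$ makes all prior bounds on $p$ and $f$ unnecessary. The distribution enters only through the measures of the cells, which accounts for the difference between $d^2\log d$ Chebyshev points and $d^4$ uniform points.

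\begin{thebibliography}{99}

\bibitem{AP} A.~Aleksandrov and V.~Peller, ``Operator Lipschitz functions'', arXiv:1611.01593, 2016.

\bibitem{AK} S.~Arora and S.~Khot, ``Fitting algebraic curves to noisy data'', \emph{J. Comput. Syst. Sci.}, 67(2), pp.~325--340, 2003.

\bibitem{ABBGK} V.~Arora, A.~Bhattacharyya, M.~Boban, V.~Guruswami and E.~Kelman, ``Outlier robust multivariate polynomial regression'', \emph{ESA}, 2024; arXiv:2403.09465.

\bibitem{DDL12} H.~Daltrophe, S.~Dolev and Z.~Lotker, ``Data interpolation: an efficient sampling alternative for big data aggregation'', arXiv:1210.3171, 2012.

\bibitem{DDL18} H.~Daltrophe, S.~Dolev and Z.~Lotker, ``Big data interpolation using functional representation'', \emph{Acta Informatica}, 55, pp.~213--225, 2018.

\bibitem{EZ} H.~Ehlich and K.~Zeller, ``Schwankung von Polynomen zwischen Gitterpunkten'', \emph{Math. Z.}, 86, pp.~41--44, 1964.

\bibitem{GZ} V.~Guruswami and D.~Zuckerman, ``Robust Fourier and polynomial curve fitting'', \emph{FOCS}, 2016.

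\bibitem{KKP} D.~Kane, S.~Karmalkar and E.~Price, ``Robust polynomial regression up to the information theoretic limit'', \emph{FOCS}, 2017; arXiv:1708.03257.

\bibitem{PV} F.~Piazzon and M.~Vianello, ``A note on total degree polynomial optimization by Chebyshev grids'', \emph{Optim. Lett.}, 12, pp.~63--71, 2018.

\bibitem{QZ} H.~Queff\'elec and R.~Zarouf, ``On Bernstein's inequality for polynomials'', arXiv:1903.10801, 2019.

\bibitem{XN} Y.~Xu and A.~Narayan, ``Randomized weakly admissible meshes'', arXiv:2101.04043, 2021.

\end{thebibliography}

\appendix
\section{Appendix}

We show that the order $d^4$ in Theorem~\ref{t:main}(b) and the independence in Definition~\ref{d:sample} are both necessary, even with the extra constraints of~\cite{DDL12}. The example adapts~\cite[Lemma~5.1]{KKP}; see also~\cite[Theorem~1.4]{ABBGK}.

Fix $c\ge1$ and $0<\delta\le\frac1{4(c+1)}$, take $f=0$, and let $d\to\infty$. Put $n=\lfloor d/2\rfloor$, and let $T_n$ be the Chebyshev polynomial of degree $n$. Choose $\sigma>0$ with $T_n(1+\sigma)=c+1$. Since $T_n$ is convex on $[1,\infty)$, with value $1$ and slope $n^2$ at $1$, we have $\sigma\le c/n^2$. Define
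\[
p(x,y)=\frac{\delta}{c+1}\,T_n(x+\sigma)\,T_n(y+\sigma),\qquad K=(1-\sigma,1]^2 .
\]
On the square, each of the two Chebyshev factors has absolute value at most $c+1$, and at most $1$ when its variable is at most $1-\sigma$. Hence $|p|\le\delta$ outside $K$, whereas
\[
\norm{p-f}=p(1,1)=(c+1)\delta>c\delta .
\]
The total degree of $p$ is at most $d$. Also $\norm p\le\frac14$, so the Chebyshev coefficients of $p$ are at most $4\norm p\le1$ in absolute value. Thus $p$ satisfies the extra constraints.

\emph{Uniform points.} Under the uniform distribution on the square or on $I\times I$, the corner $K$ has measure $O(c^2/d^4)$. If $N=o(d^4)$, then with probability tending to $1$ no location lies in $K$. With all $z_i=0$, the polynomial $p$ is then feasible but is not a $c\delta$-approximation of $f$. As $\delta$ is fixed, this applies to $N=O(\frac{d^2}{\delta}\log\frac d\delta)$.

\emph{Corruptions that depend on the locations.} Fix $\rho<1$. For each distribution considered here, $\mu(K)\to0$. Whatever $N$ is, the probability that more than $(1-\rho)N$ locations lie in $K$ is at most $\mu(K)/(1-\rho)$, which tends to $0$. When at most that many do, the adversary corrupts exactly those points, setting $z_i=p(x_i,y_i)$ there and $z_i=0$ elsewhere. Again $p$ is feasible but is not a $c\delta$-approximation of $f$.

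\end{document}
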